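\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\n}{\mathfrak{N}}
\newcommand{\Hnull}{\mathbb{H}_0}
\newcommand{\Halt}{\mathbb{H}_1}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{T_{\mathrm{scan}}}
\newcommand{\Tf}{T_{\mathrm{fast}}}

\title{Break detection in high-dimensional covariance structure\\
in less than quadratic time per observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
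\maketitle

\begin{abstract}
We ask how many operations per observation are needed to detect, online, a
break of sup-norm extent $\Delta$ in the unknown covariance matrix of
independent sub-Gaussian vectors in $\R^p$, over a horizon polynomial in $p$.
The sliding-window scan spends order $p^2$ on each window size. We reduce this
to $p^2\exp(-c\sqrt{\log p\log\log p})$ and, with high probability, add neither
a false alarm nor any delay. This needs a vector sub-Gaussian condition, windows
of length at least $\log p$, and critical values of order at least
$\sqrt{\log p}$. If the delay may exceed its minimax order by a factor
$g\in[2,p^{1/56}]$, then $O(p^2\exp(-\frac12\sqrt{\log p\log g}))$ operations
suffice for all $\Delta\le1$ at once, under arbitrary dependence between
coordinates. For $g\ge\log p$ this square-root law is optimal, up to the
constant in the exponent, among detectors that threshold low-degree polynomials
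with a margin. For $\Delta=p^{-\gamma}$, $0<\gamma\le0.16$, the minimax delay
costs $p^{2-2\gamma+o(1)}$. That exponent is optimal in the same class. Under
the strong exponential time hypothesis it is also optimal among all detectors
that name a substantially changed entry under arbitrary dependence. The
algorithms use fast matrix multiplication, and the gains are asymptotic.
\end{abstract}

\section{Introduction}

A monitor of asset returns or neuroimaging signals must finish with one
observation before the next arrives. Its usefulness therefore depends on its
\emph{delay}, counted in observations, and on its \emph{update time}, the
largest number of operations it performs between two observations. For breaks
in covariance structure the second quantity is a serious obstacle. An
observation has $p$ coordinates, while the break may sit in any one of about
$p^2/2$ entries.

Avanesov \cite{Av} compares the sample covariance matrices of two adjacent
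windows in the sup norm, for several window sizes at once. Windows that are only
polylogarithmic in $p$ are allowed, so the dimension may be enormous. Direct
evaluation of the statistic, however, visits every entry at every step. Work on
fast online algorithms such as \cite{Moen} reduces the dependence of the cost on
the length of the stream, but still handles $p\times p$ matrices. The sketches
of \cite{XS} and the U-statistics of \cite{LL} are designed for low-rank breaks
and for breaks of large Frobenius norm. Memory, as opposed to time, is studied
for a related testing problem in \cite{DS}.

The offline search for one correlated pair among independent variables is known
as the light bulb problem. G.~Valiant \cite{Val} solved it in subquadratic time
by summing variables in groups, raising inner products to a power, and using
fast matrix multiplication. The method was sharpened in \cite{KKK,Alm}. Chen
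\cite{Chen} determined when worst-case maximum inner products can be
approximated in subquadratic time, under a standard hardness hypothesis. Alman,
Andoni and Zhang \cite{AAZ} solved the exact closest pair problem faster for
inputs with independent entries. In statistics, subquadratic search has been
used to find interactions \cite{TMS}.

Monitoring raises questions that these results leave open. The coordinates are
dependent in an unknown way, the extent of the break is unknown, and a decision
is due at every step. Moreover, the gap between signal and noise that such
algorithms exploit is paid for in delay. We study the resulting trade-off and
obtain, for horizons polynomial in $p$,
\begin{itemize}
\item an acceleration of the scan of \cite{Av} by more than any power of
$\log p$ with no statistical loss, under the tail assumption of that paper and
lower bounds on windows and critical values (Theorem~\ref{thm:lossless});
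\item a square-root law: a factor $g\in[2,p^{1/56}]$ in delay buys a factor
$\exp(\frac12\sqrt{\log p\log g})$ in update time, for all break extents at
once (Theorem~\ref{thm:sens});
\item an unconditional lower bound on the number of polynomial statistics needed
to detect a weak Gaussian break with a margin, which explains the square root
(Theorem~\ref{thm:poly});
\item a lower bound for arbitrary algorithms that also name a substantially
changed entry, conditional on the strong exponential time hypothesis
(Theorem~\ref{thm:seth}).
\end{itemize}

The setup is as follows. The vectors $X_1,\dots,X_N\in\R^p$ are independent and
centered, with covariance matrices $\Sigma_i$, and $N\le p^A$ for a fixed
$A\ge1$. We test
\[
\Hnull:\ \Sigma_i=\Sigma\text{ for all }i
\qquad\text{against}\qquad
\Halt:\ \Sigma_i=\Sigma\text{ for }i\le\tau,\quad
\Sigma_i=\Sigma'\ne\Sigma\text{ for }i>\tau .
\]
Under $\Hnull$ we put $\tau=\infty$. The \emph{extent} of the break is
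$\|\Sigma'-\Sigma\|_\infty$, the largest absolute entry. The upper bounds do not
require identical distributions. We count arithmetic operations, comparisons
and random bits. Throughout, $\ell\coloneqq\log p$, the dimension $p$ is
sufficiently large, and $\Ot$ hides a fixed power of $\ell$.

Section~\ref{sec:approach} defines two detectors, and
Sections~\ref{sec:lossless} and~\ref{sec:sens} state their guarantees.
Section~\ref{sec:lower} contains the lower bounds. The proofs are in the
Supplementary Materials.

\section{Proposed approach}\label{sec:approach}

Short and long windows are cheap for different reasons. For a short window the
matrix of statistics has very low rank. Its entrywise powers then have low rank
too, so a whole block of entries can be tested at unit cost. For a long window
the matrix moves slowly and need only be recomputed occasionally. The
square-root law comes from the window size at which the two savings balance.

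\subsection{Definition of the test statistics}

Put $X_i=0$ for $i\le0$. For a window size $n$ and a time $t$ let
\[
Z^n(t)\coloneqq\frac1{\sqrt{2n}}\Bigl(\sum_{t-n<i\le t}X_iX_i^T
-\sum_{t-2n<i\le t-n}X_iX_i^T\Bigr).
\]
Given a set $\n$ of window sizes and critical values $x^n_{ab}$, the scan stops at
\[
\Ts\coloneqq\min\{t\le N:\ |Z^n_{ab}(t)|>x^n_{ab}
\text{ for some }a,b\text{ and some }n\in\n\text{ with }2n\le t\},
\]
where $\min\emptyset=\infty$. In \cite{Av}, $x^n_{ab}$ is the standard deviation
of $X_{ia}X_{ib}$ times a bootstrap quantile. We take the table of critical
values as given and do not count the one-off cost of calibration.

Following \cite{Val,KKK}, split $\{1,\dots,p\}$ into $\lceil p/m\rceil$ groups
of size at most $m$. For a matrix $Z$, an integer $h\ge1$, groups $I,J$ and
independent random signs $\eps_a,\eps_b'$, let
\begin{equation}\label{eq:Y}
Y_{IJ}\coloneqq\sum_{a\in I,\,b\in J}\eps_a\eps'_b\,Z_{ab}^{2h}.
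\end{equation}
The \emph{$(h,m)$-sketch} $\hat Y_{IJ}$ is the maximum of $|Y_{IJ}|$ over
$\lceil4(2A+5)\ell\rceil$ independent draws of the signs. To \emph{open} the
block $I\times J$ of $Z^n(t)$ means to compute its entries directly, at cost
$O(nm^2)$.

The constants $C_0,C_1,C_2$ below come from Lemmas~\ref{lem:conc},
\ref{lem:reg} and~\ref{lem:sketch}, respectively.

\subsection{Decision rule without statistical loss}\label{sec:rule1}

Suppose that all $x^n_{ab}\ge\kappa\sqrt\ell$. With a small constant $\theta>0$
fixed in the proof, define for each $n\in\n$
\[
y\coloneqq\tfrac12\kappa\sqrt\ell,\qquad
\lambda\coloneqq3+\log(n/\ell),\qquad
h\coloneqq\lfloor\theta\ell/\lambda\rfloor .
\]

\paragraph{Short windows, $n\le\lambda^h$.}
At every time $t\ge2n$ compute the $(h,m)$-sketch of $Z^n(t)$ with
$m=\lceil\lambda^{h/4}\rceil$, and flag the blocks with
$\hat Y_{IJ}\ge y^{2h}$. Raise the alarm if their number exceeds
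\begin{equation}\label{eq:cap1}
(C_2\ell)^2\bigl(p^{3/2}+ep^2\lambda^{-2h}\bigr).
\end{equation}
Otherwise open them, and raise the alarm if an entry exceeds its critical value
in modulus.

\paragraph{Long windows, $n>\lambda^h$.}
Let $k\coloneqq\lfloor\min\{y\sqrt n/(9C_0\ell),\,p^{0.17}/3\}\rfloor$. Each
multiple $t_0$ of $k$ starts a job with three phases of $k$ steps each.
\begin{enumerate}
\item Compute $Z^n(t_0)$ from $Z^n(t_0-k)$. If $t_0<2n-3k$, end the job.
Otherwise list the entries of modulus at least $y$, and raise the alarm if their
number exceeds
\begin{equation}\label{eq:cap2}
p^{3/2}+ep^2\exp(-y^2/C_1^2).
\end{equation}
\item Advance the listed entries by two time units per step, which brings them
up to date.
\item Keep them up to date. At times $t\ge2n$, raise the alarm if one exceeds
its critical value in modulus.
\end{enumerate}
Let $\Tf$ be the time of the first alarm over all $n\in\n$.

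\subsection{Decision rule with a prescribed loss}\label{sec:rule2}

Fix $g\ge1$ and put $\nu\coloneqq C_0\sqrt\ell$. For a window size $n$ we
examine $Z^n(t)$ only at $t=2n,3n,\dots$, and spread the work over the next $n$
steps. There are two variants.
\begin{itemize}
\item \emph{Direct.} Compute $Z^n(t)$. If an entry exceeds $2\nu$ in modulus,
raise the alarm and name that entry.
\item \emph{Sketched.} Take $h,m\ge1$ with $2C_2\ell m\le g^h$. If some
$\hat Y_{IJ}$ exceeds $x\coloneqq C_2\ell m(2\nu)^{2h}$, open one such block,
raise the alarm and name the entry of largest modulus in it.
\end{itemize}
The variant and its parameters depend on $n$ and are specified in
Section~\ref{sec:proofsens}.

\section{Lossless acceleration result}\label{sec:lossless}

Fix $L\ge2$, known to the detector. Constants may depend on $A$ and $L$. We use
two tail conditions. The second is that of \cite{Av} and implies the first. The
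first allows any dependence between coordinates, including strong common factors.

\begin{assumption}\label{ass:coord}
$\E\exp(X_{ia}^2/L^2)\le2$ for all $i$ and $a$.
\end{assumption}

\begin{assumption}\label{ass:vec}
$\E\exp(\langle w,X_i\rangle^2/L^2)\le2$ for all $i$ and all unit vectors $w$.
\end{assumption}

\begin{theorem}\label{thm:lossless}
Let Assumption~\ref{ass:vec} hold, let $\n\subset[\ell,N/2]$, and let all
$x^n_{ab}\ge\kappa\sqrt\ell$ for a fixed $\kappa>0$. Under both $\Hnull$ and
$\Halt$, with probability at least $1-1/p$,
\[
\min\{\Ts,\tau+1\}\le\Tf\le\Ts ,
\]
and moreover $\Tf=\Ts$ if $\max\n\le\sqrt p$. On every input the update time is
at most
\[
|\n|\,p^2\exp\bigl(-c\sqrt{\log p\,\log\log p}\bigr),\qquad c=c(A,L,\kappa)>0 .
\]
If, for a fixed $B\ge1$, each $n\in\n$ satisfies $n\le B\ell$ or
$n\ge p^{1/B}$, then the update time is at most $|\n|\,p^{2-c'}$ with
$c'=c'(A,L,\kappa,B)>0$.
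\end{theorem}

\begin{remark}
The false alarm probability and the power of the scan carry over up to $1/p$.
The critical values may depend on the data, and the condition on them can be
checked on the table. The order $\sqrt{\log p}$ is that of the maximum for
independent Gaussian coordinates.
\end{remark}

\paragraph{Proof discussion}
A well-calibrated critical value lies at the level of the largest noise entries,
so there is no gap to exploit. As in \cite{AAZ}, we use instead that most
entries are far smaller than the largest. There this follows from independence
of the entries of the input. Here Lemma~\ref{lem:reg} derives it from
Assumption~\ref{ass:vec}: apart from $\sqrt p$ exceptions, the entries in each
row decay like Gaussian order statistics, at all relevant times simultaneously.
For windows up to $\sqrt p$ this is true whatever happens to the covariance.

\section{Sensitivity result}\label{sec:sens}

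\begin{definition}
A detector has \emph{delay $D$ and resolution $K$ at extent $\Delta$} if each of
the following holds with probability at least $1-1/p$. Under $\Hnull$ it raises
no alarm. Under any break of extent at least $\Delta$ with $D\le\tau\le N-D$,
its first alarm falls in $(\tau,\tau+D]$ and names an entry with
$|\Sigma'_{ab}-\Sigma_{ab}|\ge\Delta/K$.
\end{definition}

Let $\omega(k)$ be the exponent of multiplying a $p\times p^k$ matrix by a
$p^k\times p$ matrix, and let $\omega=\omega(1)$.

\begin{theorem}\label{thm:sens}
Let Assumption~\ref{ass:coord} hold and fix $\eps>0$. The rule of
Section~\ref{sec:rule2} has delay $D=1000\,C_0^2\,g\,\ell/\Delta^2$ and
resolution $23\sqrt g$ at extent $\Delta$, with the following update times.
\begin{enumerate}
\item[(a)] For $2\le g\le p^{1/56}$, a single multiscale detector serves all
$\Delta\in(0,1]$ with update time
\[
O\Bigl(p^2\exp\bigl(-\tfrac12\sqrt{\log p\,\log g}\bigr)\Bigr).
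\]
\item[(b)] For fixed $\Delta\in(0,1]$ and a sufficiently large constant $g$, the
update time is $O(p^{2\omega/3+\eps})$.
\item[(c)] For $\Delta=p^{-\gamma}$ with fixed $\gamma>0$, and $g=1$, the update
time is $O(p^{\omega(2\gamma)-2\gamma+\eps})$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion of sensitivity result}
The order $\ell/\Delta^2$ is minimax even for known $\tau$; compare \cite{CLX}.
Indeed, give one uniformly chosen pair of standard Gaussian coordinates the
correlation $\Delta\le1/2$ in $D$ observations. The $\chi^2$-divergence from the
null is $((1-\Delta^2)^{-D}-1)/\binom p2$, which tends to zero when
$D\le\ell/\Delta^2$.

By part (a), a loss of $p^{\delta}$ in delay, $\delta\le1/56$, gives update time
$O(p^{2-\sqrt\delta/2})$. The bound combines the approximation by powers of
\cite{Val,Chen} with the spreading of work over a window. Parts (b) and (c)
describe the two ends of the range and involve no new algorithmic idea. Part (b)
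adapts \cite{KKK,Alm}, and its exponent can be taken below $1.582$. Part (c) is
batched matrix multiplication, and its exponent is $2-2\gamma+\eps$ for
$\gamma\le0.16$.

\paragraph{Change-point localization guarantees}
An alarm at time $T$ places the change-point in $[T-D,T)$. The same trade-off
therefore holds between update time and this localization accuracy.

\section{Optimality results}\label{sec:lower}

\subsection{Polynomial scans}

Fix integers $\tau$ and $D$. Under $\Prob_0$ the vectors
$X_1,\dots,X_{\tau+D}$ are standard Gaussian. Under $\Prob_{ab}$, $a<b$, they
are Gaussian, and the only difference is that coordinates $a$ and $b$ have
correlation $\Delta$ after time $\tau$. For $\Delta\le1/2$ these laws satisfy
Assumption~\ref{ass:vec}.

\begin{definition}
A \emph{polynomial scan} of size $Q$ and degree $r$ is a family
$f_1,\dots,f_Q$ of polynomials of degree at most $r$ in the coordinates of
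$X_1,\dots,X_{\tau+D}$. The family may be random, independently of the data. It
\emph{separates} if
\[
\Prob_0\{\max_i|f_i|>1\}\le\tfrac18
\qquad\text{and}\qquad
\Prob_{ab}\{\max_i|f_i|<2\}\le\tfrac18\quad\text{for all }a<b .
\]
\end{definition}

The scan with deterministic critical values has degree $2$, as does any
linear sketch of sample covariance matrices. The statistics \eqref{eq:Y} have
degree $4h$.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ with the following property. If
$1\le r\le\ell$, $0<\Delta\le(C\ell)^{-2r}$ and $D\Delta^2\ge1$, then every
separating polynomial scan of degree $r$ has size
\[
Q\ \ge\ \frac{p^2}{(C\ell)^{3r}\,(D\Delta^2)^{r/2}} .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let a detector have update time $U$. Suppose that the statistics it evaluates
during $(\tau,\tau+D]$ form a separating polynomial scan of degree $r$.
\begin{enumerate}
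\item[(i)] If $\Delta=p^{-\gamma}$ with fixed $\gamma>0$,
$D\asymp\ell/\Delta^2$ and $r=o(\ell/\log\ell)$, then
$U\ge p^{2-2\gamma-o(1)}$.
\item[(ii)] Fix $B\ge1$. For every $1\le g\le p$ there is an extent $\Delta$
such that, if $D=\lceil g\ell/\Delta^2\rceil$ and $D^r\le p^B$, then
\[
U\ge p^2\exp\bigl(-C_B\sqrt{\log p\,\log(g\log p)}\bigr).
\]
\end{enumerate}
\end{corollary}

\paragraph{Discussion}
For $r=4h$ the sketched rule with a single window separates, when $\tau\ge D$,
using $\Ot(1+p^2g^{-r/2})$ statistics. So for these degrees
Theorem~\ref{thm:poly} is sharp up to $\ell^{O(r)}$ whenever it is nontrivial.
It is related to the low-degree method \cite{KWB}, which concerns a single
polynomial. Here the number of polynomials is the resource being measured.

The condition $D^r\le p^B$ says that an expansion of degree $r$ over the time
indices has polynomial size. In Theorem~\ref{thm:sens}(a), the window
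responsible for a given $\Delta$ satisfies it with $B=2A$. For
$\ell\le g\le p^{1/56}$ the square-root law is therefore optimal in this class,
up to the constant in the exponent. For $g=1$ the bound in (ii) has the same
form as the cost in Theorem~\ref{thm:lossless}, although that detector verifies
entries adaptively and is not itself a polynomial scan.

\subsection{Arbitrary algorithms}

The randomized strong exponential time hypothesis (SETH) asserts that for every
$\eps>0$ there is a $k$ such that $k$-SAT on $v$ variables has no randomized
algorithm with running time $O(2^{(1-\eps)v})$. In the next theorem time is
counted on a word RAM and includes any initialization.

\begin{theorem}\label{thm:seth}
Assume SETH. Let $\Delta,K,D$ be efficiently computable functions of $p$ with
$1/p\le\Delta\to0$, $K\ge1$ and $\log K=o(\log(1/\Delta))$. Suppose that a
detector with update time $U\ge p$ has delay $D$ and resolution $K$ at extent
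$\Delta$ for all $\{\pm1\}^p$-valued streams of length $N=2D$. Then there is no
$\eps>0$ with $UD=O(p^{2-\eps})$.
\end{theorem}

\paragraph{Discussion}
Consider detectors with minimax-order delay and bounded resolution under
Assumption~\ref{ass:coord}. On $\pm1$ data the rule of Section~\ref{sec:rule2}
needs only numbers with polylogarithmically many bits, so
Theorems~\ref{thm:sens} and~\ref{thm:seth} can be compared. Under SETH they give
the following exponents of the update time.
\[
\begin{array}{c|ccc}
\text{extent }\Delta&\text{fixed}&\Delta\to0,\ \Delta=p^{-o(1)}
&p^{-\gamma},\ 0<\gamma\le0.16\\ \hline
\text{exponent}&\le2\omega/3&2&2-2\gamma
\end{array}
\]
The cost is not monotone in the extent. The hardest range contains the
polylogarithmic windows that permit exponential growth of the dimension in
\cite{Av}.

Both lower bounds have limits. Theorem~\ref{thm:poly} restricts the form of the
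detector. Theorem~\ref{thm:seth} requires an entry to be named, and its hard
instances need not satisfy Assumption~\ref{ass:vec}. We do not prove a lower
bound for arbitrary algorithms that only raise an alarm. Nor do we claim a
practical gain at moderate $p$, since the constants in fast rectangular matrix
multiplication are large.

\begin{thebibliography}{99}\small
\bibitem{Alm} J.~Alman. An illuminating algorithm for the light bulb problem.
\emph{SOSA}, 2019.
\bibitem{AAZ} J.~Alman, A.~Andoni, H.~Zhang. Faster algorithms for average-case
orthogonal vectors and closest pair problems. arXiv preprint, 2024.
\bibitem{Av} V.~Avanesov. Structural break analysis in high-dimensional
covariance structure. arXiv preprint, 2018.
\bibitem{BIS} A.~Backurs, P.~Indyk, L.~Schmidt. On the fine-grained complexity
of empirical risk minimization: kernel methods and neural networks.
\emph{NeurIPS}, 2017.
\bibitem{CLX} T.~Cai, W.~Liu, Y.~Xia. Two-sample covariance matrix testing and
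support recovery in high-dimensional and sparse settings.
\emph{J. Amer. Statist. Assoc.} 108, 2013.
\bibitem{CW} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{Chen} L.~Chen. On the hardness of approximate and exact (bichromatic)
maximum inner product. \emph{Theory of Computing} 16, 2020.
\bibitem{Cop} D.~Coppersmith. Rapid multiplication of rectangular matrices.
\emph{SIAM J. Comput.} 11, 1982.
\bibitem{DS} Y.~Dagan, O.~Shamir. Detecting correlations with little memory and
communication. \emph{COLT}, 2018.
\bibitem{KKK} M.~Karppa, P.~Kaski, J.~Kohonen. A faster subquadratic algorithm
for finding outlier correlations. \emph{ACM Trans. Algorithms} 14, 2018.
\bibitem{KWB} D.~Kunisky, A.~Wein, A.~Bandeira. Notes on computational hardness
of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv
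preprint, 2019.
\bibitem{LL} L.~Li, J.~Li. Online change-point detection in high-dimensional
covariance structure with application to dynamic networks. arXiv:1911.07762.
\bibitem{Moen} P.~A.~J.~Moen. A grid-based methodology for fast online
changepoint detection. arXiv:2504.09573.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{Rub} A.~Rubinstein. Hardness of approximate nearest neighbor search.
\emph{STOC}, 2018.
\bibitem{TMS} G.-A.~Thanei, N.~Meinshausen, R.~Shah. The xyz algorithm for fast
interaction search in high-dimensional data. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{Val} G.~Valiant. Finding correlations in subquadratic time, with
applications to learning parities and the closest pair problem.
\emph{J. ACM} 62, 2015.
\bibitem{VXXZ} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, R.~Zhou. New bounds for
matrix multiplication: from alpha to omega. \emph{SODA}, 2024.
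\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{Wil} R.~Williams. Faster all-pairs shortest paths via circuit
complexity. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{XS} Y.~Xie, L.~Seversky. Sequential low-rank change detection.
arXiv:1610.00732.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Notation}

We write $\MM(u,v,w)$ for the cost of multiplying a $u\times v$ matrix by a
$v\times w$ matrix, and $Z_{aJ}$ for the restriction of row $a$ of $Z$ to the
columns in $J$. Unnumbered constants $c,C$ may change from line to line. A
$p\times p$ matrix is \emph{regular} if, in every row and for every
$j\ge\sqrt p$, the $j$th largest modulus is at most $C_1\sqrt{\log(ep/j)}$. We
use repeatedly that
\begin{equation}\label{eq:H}
H\coloneqq\binom{2n+h-1}{h}\le
\min\Bigl\{(2n)^h,\ \Bigl(\frac{e(2n+h)}h\Bigr)^h\Bigr\}.
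\end{equation}
The quoted results (R1)--(R5) are stated in Section~\ref{sec:general}.

\section{Proof of the lossless acceleration result}

\paragraph{Proof sketch}
No entry above its critical value is missed, and a regular matrix never exceeds
the caps \eqref{eq:cap1} and \eqref{eq:cap2}. The caps then bound the work on
every input.

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
\emph{Step 1: parameters.} Choose $\theta\le1/4$ so small that
\[
\theta\bigl(2+\log(1/\theta)\bigr)\le1/14,\qquad 8\theta C_1^2\le\kappa^2 .
\]
Since $\lambda\ge3$, we have $\lambda^h\le p^\theta$. For a short window,
$1\le h\le\ell\le n$ and $m\le p^{1/14}$. The function $u\mapsto u\log(3en/u)$
increases on $(0,3n]$, so \eqref{eq:H} gives
\begin{equation}\label{eq:Hsmall}
\log H\le\frac{\theta\ell}\lambda\log\frac{3en\lambda}{\theta\ell}
\le\frac{\theta\ell}\lambda\bigl(\lambda+\log\lambda+\log(1/\theta)\bigr)
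\le\frac\ell{14}.
\end{equation}

Put $V_n\coloneqq\max\{n,\lambda^h\}$. We claim that
\begin{equation}\label{eq:V}
\log V_n\ge c\sqrt{\ell\log\ell}\qquad\text{for all }n\ge\ell .
\end{equation}
This is clear if $\log n\ge\sqrt{\ell\log\ell}$. Otherwise
$3\le\lambda\le3+\sqrt{\ell\log\ell}$ and $h\ge\theta\ell/(2\lambda)$. As
$(\log\lambda)/\lambda$ decreases on $[3,\infty)$, we get
$h\log\lambda\ge c\sqrt{\ell\log\ell}$, which proves the claim. In particular
$k\ge1$ for every long window. Also $3k\le\sqrt{2n}$, because
$k=O(\sqrt{n/\ell})$.

\emph{Step 2: the event.} We work on the event that Lemmas~\ref{lem:conc}
and~\ref{lem:reg} apply and that \eqref{eq:sketch} holds for each of the at most
$N^2$ sketches. It has probability at least $1-1/p$ and does not involve the
table of critical values.

\emph{Step 3: nothing is missed.} Suppose that $t\ge2n$ and
$|Z^n_{ab}(t)|>x^n_{ab}\ge2y$. For a short window, \eqref{eq:sketch} shows that
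the block of $(a,b)$ is flagged, so an alarm is raised at time $t$. For a long
window we use
\begin{equation}\label{eq:update}
\sqrt{2n}\,\bigl(Z^n(i)-Z^n(i-1)\bigr)
=X_iX_i^T-2X_{i-n}X_{i-n}^T+X_{i-2n}X_{i-2n}^T .
\end{equation}
By Lemma~\ref{lem:conc}, an entry moves by at most $3C_0\ell/\sqrt n$ per step,
hence by at most $y$ in $3k$ steps. Take the multiple $t_0$ of $k$ with
$t_0+2k<t\le t_0+3k$. Then $t_0\ge2n-3k$ and $|Z^n_{ab}(t_0)|\ge y$. So $(a,b)$
is listed, and an alarm is raised by time $t$. Hence $\Tf\le\Ts$.

\emph{Step 4: regular matrices respect the caps.} Let $Z$ be regular. If the
$j$th largest modulus in a row is at least $y$, then $j<\sqrt p$ or
$j\le ep\exp(-y^2/C_1^2)$. So \eqref{eq:cap2} is not exceeded.

For \eqref{eq:cap1}, note that
\[
\sum_{j\le p}\log^{2h}(ep/j)\le\int_0^{ep}\log^{2h}(ep/u)\,du=ep\,(2h)!,
\qquad
\frac{2hC_1^2}{y^2}\le\frac{8\theta C_1^2}{\kappa^2\lambda}\le\frac1\lambda .
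\]
Therefore
\[
\sum_{a,b}\min\{1,(Z_{ab}/y)^{4h}\}\le p^{3/2}+ep^2\lambda^{-2h}.
\]
By \eqref{eq:sketch}, each flagged block contributes at least $(C_2\ell)^{-2}$
to the left side. So \eqref{eq:cap1} is not exceeded either.

\emph{Step 5: no premature alarm.} An alarm before $\Ts$ must come from a cap,
hence from an irregular matrix. By Lemma~\ref{lem:reg} there is none with
$n\le\sqrt p$, and this covers all short windows. For a long window and
$2n-3k\le t_0\le\tau$ we have $\E Z^n(t_0)=(2n-t_0)_+\Sigma/\sqrt{2n}$.
Assumption~\ref{ass:vec} gives $\|\Sigma\|_{\mathrm{op}}\le L^2$, so the rows of
this matrix have Euclidean norm at most $L^2$. Thus $Z^n(t_0)$ is regular. A cap
can therefore be exceeded only after time $\tau$, and only if $n>\sqrt p$.

\emph{Step 6: cost.} For a short window, Lemma~\ref{lem:sketch},
\eqref{eq:Hsmall} and \eqref{eq:cap1} bound the cost of a step by
\[
\Ot\bigl(p^2/m^2+nm^2(p^{3/2}+p^2\lambda^{-2h})\bigr)=\Ot(p^2\lambda^{-h/2}).
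\]
Here we used $n\le\lambda^h\le p^{1/4}$. For a long window, \eqref{eq:update}
writes $Z^n(t_0)-Z^n(t_0-k)$ as a product with inner dimension
$3k\le p^{0.17}$. By (R1) the first phase costs $\Ot(p^2/k)$ per step. The other
phases cost a constant times \eqref{eq:cap2} per step, and at most three jobs
run at a time. In both cases the cost per step is
$\Ot(p^2V_n^{-1/2}+p^{2-c})$.

The first bound on the update time now follows from \eqref{eq:V}. If
$n\le B\ell$, then $\lambda$ is bounded and $\lambda^h\ge p^{c}$ with $c$
depending also on $B$. If $n\ge p^{1/B}$, then $V_n\ge p^{1/B}$. This gives the
second bound.
\end{proof}

\section{Proof of the sensitivity result}\label{sec:proofsens}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Put $n_\Delta\coloneqq200g\nu^2/\Delta^2$, so that $D=5n_\Delta$ and
$n_\Delta\ge g\ell$. In (a) we use all powers of two in $[g\ell,N/2]$ as window
sizes. In (b) and (c) we use only the power of two in $[n_\Delta,2n_\Delta)$. We
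work on the event, of probability at least $1-1/p$, that Lemma~\ref{lem:conc}
applies and that all sketches satisfy \eqref{eq:sketch}.

\emph{False alarms.} In both variants a named entry has $|Z^n_{ab}(t)|>2\nu$.
For the sketched variant this follows from \eqref{eq:sketch}, since a block has
at most $m^2$ entries. Hence $|\E Z^n_{ab}(t)|>\nu$. For $t\ge2n$ the mean
vanishes under $\Hnull$, and under $\Halt$ it equals
\begin{equation}\label{eq:mean}
\E Z^n(t)=\frac{(n-|t-n-\tau|)_+}{\sqrt{2n}}\,(\Sigma'-\Sigma).
\end{equation}
So there is no alarm up to time $\tau$.

\emph{Delay.} Take the window $n\in[n_\Delta,2n_\Delta)$ and a multiple $t$ of
$n$ with $|t-n-\tau|\le n/2$. Then $t\ge2n$, since $\tau\ge D$. By
\eqref{eq:mean},
\[
\|Z^n(t)\|_\infty\ge\sqrt{n/8}\,\Delta-\nu\ge4\nu\sqrt g .
\]
In the direct variant this is at least twice the threshold. In the sketched
variant some $\hat Y_{IJ}\ge g^h(2\nu)^{2h}\ge2x$. An alarm is therefore raised
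by time $t+n\le\tau+5n/2\le\tau+D$. The factor two also proves the separation
claimed in Section~\ref{sec:lower}.

\emph{Resolution.} The first alarm comes from some $Z^{n'}(t')$ with
$t'\le\tau+D$. The numerator in \eqref{eq:mean} is then at most
$\min\{n',D\}\le\sqrt{n'D}$. So the named entry satisfies
\[
|\Sigma'_{ab}-\Sigma_{ab}|\ge\nu\sqrt{2/D}=\Delta/\sqrt{500g}\ge\Delta/(23\sqrt g).
\]

\emph{Cost in (a).} For the window $n$ let
$h=\lfloor\ell/(14\log2n)\rfloor$ and $m=\lfloor g^h/(2C_2\ell)\rfloor$. Use the
sketched variant if $h,m\ge1$, and the direct variant otherwise.

Suppose that $h\ge1$. Then $2n$, $H$ and $m$ are at most $p^{1/14}$, because
$g\le n$. One examination costs $\Ot(p^2g^{-2h})$, by Lemma~\ref{lem:sketch} if
$m\ge1$ and by (R1) if $m=0$. The cost per step is $\Ot(p^2/(ng^{2h}))$, and
\[
\log2n+2h\log g\ \ge\ \log2n+\frac{\ell\log g}{14\log2n}
\ \ge\ 2\sqrt{\frac{\ell\log g}{14}} .
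\]
If $h=0$, then $2n>p^{1/14}$. Splitting the inner dimension and using (R1), the
cost per step is $\Ot(p^2/n+p^{1.83})=\Ot(p^{2-1/14})$. Here
$\ell/14\ge2\sqrt{\ell\log g/14}$, because $g\le p^{1/56}$. There are $O(\ell)$
windows, and $2/\sqrt{14}>1/2$. Since $g\ge2$, this slack absorbs all powers of
$\ell$.

\emph{Cost in (b).} Use the sketched variant with $m=\lfloor p^{1/3}\rfloor$ and
the least admissible $h$, so that $h=(1+o(1))\ell/(3\log g)$. By \eqref{eq:H},
$H\le(Cg\log g)^h$, where $C$ depends on $\Delta$ but not on $g$. Given
$\eta>0$, a large constant $g$ makes $H\le p^{1/3+\eta}$. The cost
\eqref{eq:cost} is then at most
$p^{O(\eta)}(p^{4/3}+p^{(2+\omega)/3}+p^{2\omega/3})$. The last term dominates,
since $\omega\ge2$. Opening one block costs $\Ot(p^{2/3})$.

\emph{Cost in (c).} Use the direct variant. As $n\asymp\ell p^{2\gamma}$, the
cost per step is $O(\MM(p,2n,p)/n)=O(p^{\omega(2\gamma)-2\gamma+\eps})$.
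\end{proof}

\section{Proof of the optimality results}

Let $G$ be the standard Gaussian vector formed by all coordinates of
$X_1,\dots,X_{\tau+D}$ under $\Prob_0$. For $a<b$, let $\Gamma_{ab}$ be the
linear map that replaces $z_{ib}$ by $\Delta z_{ia}+\sqrt{1-\Delta^2}\,z_{ib}$
for all $i>\tau$ and fixes the other coordinates. Then $\Gamma_{ab}G$ has law
$\Prob_{ab}$. Write $\|f\|_2^2=\E f(G)^2$. The next lemma shows that one
polynomial can react strongly to only a limited number of pairs.

\begin{lemma}\label{lem:infl}
Let $f$ have degree at most $r$, where $r\Delta\le1/4$ and $D\Delta^2\ge1$.
There are numbers $s_{ab}(f)\ge0$ such that
\[
\|f\circ\Gamma_{ab}-f\|_2\le4r\Delta\|f\|_2+s_{ab}(f),\qquad
\sum_{a<b}s_{ab}(f)^2\le4e^{2r}(D\Delta^2)^{r/2}\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
We use the classical transform
$F(z)\coloneqq\E f(z+G)=\sum_\beta F_\beta z^\beta$. It sends Hermite
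polynomials to monomials, so
$\|f\|_2^2=\sum_\beta\beta!\,F_\beta^2\eqqcolon\|F\|^2$.

Write $\Gamma=\Gamma_{ab}$ and
$\mathcal D_{ab}\coloneqq\sum_{i>\tau}\partial_{ia}\partial_{ib}$. Averaging over
a centered Gaussian shift with covariance $W$ acts on polynomials as
$\exp(\frac12\nabla^TW\nabla)$. Also
$\frac12\nabla^T\Gamma\Gamma^T\nabla=\frac12\nabla^T\nabla+\Delta\mathcal D_{ab}$,
where $\Delta$ is still the scalar extent. The transform of $f\circ\Gamma$ is
therefore $(e^{\Delta\mathcal D_{ab}}F)\circ\Gamma$, and that of
$f\circ\Gamma-f$ is
\begin{equation}\label{eq:symbol}
(F\circ\Gamma-F)+\sum_{1\le j\le r/2}\frac{\Delta^j}{j!}\,
(\mathcal D_{ab}^jF)\circ\Gamma .
\end{equation}

A homogeneous polynomial $\langle S,z^{\otimes d}\rangle$, with $S$ a symmetric
tensor, has squared norm $d!$ times the sum of the squared entries of $S$.
Composition with $\Gamma$ replaces $S$ by $(\Gamma^T)^{\otimes d}S$. Since
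$\|\Gamma-\mathrm{Id}\|_{\mathrm{op}}\le2\Delta$, every polynomial $P$ of degree
at most $r$ satisfies
\[
\|P\circ\Gamma-P\|\le\bigl((1+2\Delta)^r-1\bigr)\|P\|\le4r\Delta\|P\|,
\qquad\|P\circ\Gamma\|\le2\|P\| .
\]
With \eqref{eq:symbol}, this proves the first claim for
\[
s_{ab}(f)\coloneqq2\sum_{1\le j\le r/2}\frac{\Delta^j}{j!}\|\mathcal D_{ab}^jF\| .
\]

The definition of the norm gives $\sum_v\|\partial_vP\|^2\le r\|P\|^2$, where
$v$ runs over all variables. The operator $\mathcal D_{ab}^j$ is a sum of $D^j$
derivatives of order $2j$. Distinct choices of $(a,b,i_1,\dots,i_j)$ give
distinct ordered tuples of variables. By the Cauchy--Schwarz inequality,
\[
\sum_{a<b}\|\mathcal D_{ab}^jF\|^2
\le D^j\sum_{v_1,\dots,v_{2j}}\|\partial_{v_1}\cdots\partial_{v_{2j}}F\|^2
\le D^jr^{2j}\|F\|^2 .
\]
Minkowski's inequality now yields
\[
\Bigl(\sum_{a<b}s_{ab}(f)^2\Bigr)^{1/2}
\le2\sum_{1\le j\le r/2}\frac{(r\Delta\sqrt D)^j}{j!}\|F\|
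\le2e^r(D\Delta^2)^{r/4}\|F\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume that $Q\le p^2$. By averaging, fix a realization of the
polynomials with
\begin{equation}\label{eq:risk}
\Prob_0\{\max_i|f_i|>1\}
+\binom p2^{-1}\sum_{a<b}\Prob_{ab}\{\max_i|f_i|<2\}\le\frac14 .
\end{equation}
Then $\Prob_0\{|f_i|\le1\}\ge3/4$ for each $i$. By (R4),
$\|f_i\|_2\le(C'r)^r\le(C'\ell)^r$ with an absolute constant $C'$.

Put $\eta\coloneqq e^{-1}(3\ell)^{-r/2}$. Call a pair $(a,b)$ \emph{hidden} if
$\|f_i\circ\Gamma_{ab}-f_i\|_2\le\eta$ for all $i$. For a hidden pair, (R3) with
$u=3\ell$ and a union bound give
\[
\Prob\{\max_i|f_i(\Gamma_{ab}G)-f_i(G)|\ge1\}\le Qp^{-3}\le1/p .
\]
Hence $\Prob_{ab}\{\max_i|f_i|<2\}\ge3/4-1/p\ge1/2$. By \eqref{eq:risk}, at most
half of the pairs are hidden.

If $C$ is large enough, the condition $\Delta\le(C\ell)^{-2r}$ ensures that
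$r\Delta\le1/4$ and $4r\Delta(C'\ell)^r\le\eta/2$. By Lemma~\ref{lem:infl},
every pair that is not hidden has $s_{ab}(f_i)\ge\eta/2$ for some $i$. Therefore
\[
\frac12\binom p2\frac{\eta^2}4\le\sum_i\sum_{a<b}s_{ab}(f_i)^2
\le4Q\,e^{2r}(D\Delta^2)^{r/2}(C'\ell)^{2r},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Each statistic takes at least one operation, so $U\ge Q/D$. In (i) we have
$\ell^{O(r)}=p^{o(1)}$, so Theorem~\ref{thm:poly} applies and gives
$Q\ge p^{2-o(1)}$.

For (ii) put $s=\sqrt{\ell\log(g\ell)}$ and $\Delta=\exp(-\sqrt{2B}\,s)$. From
$\Delta^{-2r}\le D^r\le p^B$ we get $r\log(g\ell)\le\sqrt{2B}\,s/4$. For large
$p$ this implies $r\le\ell$ and
\[
2r\log(C\ell)\le4r\log(g\ell)\le\log(1/\Delta).
\]
Theorem~\ref{thm:poly} gives $Q\ge p^2(g\ell)^{-7r}\ge p^2e^{-O(s)}$. Finally
$\log D=O(s)$, because $\log(g\ell)\le\sqrt2\,s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
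We reduce from the closest pair problem in (R5). Exponentiating distances in
such reductions is a known device; see \cite{BIS}.

Let $z_a,z'_b\in\{0,1\}^d$, $a,b\le p/2$, be the two point sets, with
$d=O(\ell)$. Let $j_*$ be the least Hamming distance between them. The case
$j_*=0$ is recognized by sorting. For each guess $j\in\{1,\dots,d\}$ choose a
dyadic rational $\rho\in(0,1)$ with $\Delta\le\rho^j\le2\Delta$. The admissible
interval has length at least $\Delta/(2j)$, so $O(\ell)$ bits suffice.

To generate an observation, draw independent signs $w_1,\dots,w_d$ of mean
$\rho$, and put $\chi(z)=\prod_{i:z_i=1}w_i$. Output the $p$ numbers
$\xi\chi(z_a)$ and $\xi'\chi(z'_b)$, where $\xi,\xi'$ are fair signs independent
of $w$. In the first $D$ observations $\xi$ and $\xi'$ are independent, and in
the next $D$ they are equal. Each observation is centered and costs $\Ot(p)$ to
generate.

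The two diagonal blocks of the covariance matrix do not change. The entry
belonging to $(z_a,z'_b)$ changes from $0$ to $\rho^{\operatorname{dist}(z_a,z'_b)}$.
For $j=j_*$ the extent is at least $\Delta$. With probability at least $1-1/p$,
the detector then names a pair with
$\rho^{\operatorname{dist}(z_a,z'_b)}\ge\Delta/K\ge\rho^{j_*}/(2K)$. This means
\[
\operatorname{dist}(z_a,z'_b)\le
j_*\Bigl(1+\frac{\log(2K)}{\log(1/(2\Delta))}\Bigr)=(1+o(1))j_* .
\]
The closest of the pairs named over all guesses is thus a
$(1+o(1))$-approximation, found in time $\Ot(UD)$. If $UD=O(p^{2-\eps})$, this
contradicts (R5).
\end{proof}

\section{Concentration and regularity of $Z^n(t)$}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:coord} there is $C_0\ge1$ such that, with probability
at least $1-p^{-2}$, for all $a\le p$, $t\le N$ and $\ell\le n\le N$,
\[
X_{ta}^2\le C_0\ell,\qquad
\sum_{t-2n<i\le t}X_{ia}^2\le C_0n,\qquad
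\|Z^n(t)-\E Z^n(t)\|_\infty\le C_0\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Apply (R2) with $u=(2A+5)\ell$ to the products $X_{ia}X_{ib}$, for all pairs
$(a,b)$ and all time intervals. With probability at least $1-p^{-2}$, every
centered sum over an interval of length $v$ is at most $C(\sqrt{v\ell}+\ell)$ in
modulus. The three bounds follow from $\E X_{ia}^2\le L^2$ and $n\ge\ell$.
\end{proof}

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:vec} there is $C_1$ such that the following holds with
probability at least $1-2p^{-2}$. For all $t\le N$ and $\ell\le n\le N$, the
matrix $Z^n(t)$ is regular, provided that $n\le\sqrt p$ or that all rows of
$\E Z^n(t)$ have Euclidean norm at most $L^2$.
\end{lemma}

\begin{proof}
Fix such $n$ and $t$, a row $a$, and a set $J$ of $j\ge\sqrt p$ columns. Put
$Z=Z^n(t)$ and $q=j\log(ep/j)\ge j$. We show that, on the event of
Lemma~\ref{lem:conc} and outside a further event of probability $e^{-2q}$,
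\begin{equation}\label{eq:row}
\|Z_{aJ}\|_2\le C_1\sqrt q .
\end{equation}

\emph{Case $q\ge n$.} Let $\mathbf X_J$ be the $2n\times j$ matrix with entries
$X_{ib}$, $t-2n<i\le t$, $b\in J$. For unit vectors $v,w$, the variable
$v^T\mathbf X_Jw=\sum_iv_i\langle w,X_i\rangle$ has sub-Gaussian norm at most
$CL$, by (R2). The operator norm of $\mathbf X_J$ is at most twice the maximum
of these variables over a pair of $1/4$-nets. There are at most
$9^{2n+j}\le9^{3q}$ pairs of net points. So
$\|\mathbf X_J\|_{\mathrm{op}}\le C\sqrt q$ outside an event of probability
$e^{-2q}$. Now $Z_{aJ}=\zeta^T\mathbf X_J$ with $\zeta_i=\pm X_{ia}/\sqrt{2n}$,
and $\|\zeta\|_2^2\le C_0/2$ by Lemma~\ref{lem:conc}. This gives \eqref{eq:row}.

\emph{Case $q<n$.} Here $n>\sqrt p$, so $\|\E Z_{aJ}\|_2\le L^2$. For a unit
vector $w$ supported on $J$, apply (R2) to the independent products
$\pm X_{ia}\langle w,X_i\rangle$ with $u=5q$. Outside an event of probability
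$2e^{-5q}$,
\[
|\langle w,Z_{aJ}-\E Z_{aJ}\rangle|\le C(\sqrt q+q/\sqrt n)\le2C\sqrt q .
\]
A $1/2$-net of such vectors has at most $5^j\le e^{2q}$ points, and
\eqref{eq:row} follows.

There are at most $e^q$ sets of size $j$. A union bound over $J,j,a,n,t$ costs
at most $p^2N^2e^{-\sqrt p}\le p^{-2}$. Finally, take for $J$ the positions of
the $j$ largest moduli in row $a$. The smallest of them is at most
$\|Z_{aJ}\|_2/\sqrt j\le C_1\sqrt{\log(ep/j)}$.
\end{proof}

\section{Sketching lemma}

The following lemma is the method of \cite{Val,KKK,Alm} in the form needed here.

\begin{lemma}\label{lem:sketch}
Let $Z=Z^n(t)$, $C_2=e(2A+6)$ and $1\le h\le\ell$. Conditionally on the data,
with probability at least $1-p^{-2A-2}$, every block satisfies
\begin{equation}\label{eq:sketch}
\max_{a\in I,\,b\in J}Z_{ab}^{2h}\le\hat Y_{IJ}
\le C_2\ell\Bigl(\sum_{a\in I,\,b\in J}Z_{ab}^{4h}\Bigr)^{1/2}.
\end{equation}
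With $H$ as in \eqref{eq:H} and $p'=\lceil p/m\rceil$, the sketch can be
computed from the data at cost
\begin{equation}\label{eq:cost}
\Ot\bigl(pH+p'\,\MM(H,m,H)+\MM(p',H^2,p')\bigr).
\end{equation}
If $H,m\le p^{1/14}$, this cost is $\Ot(p^2/m^2)$.
\end{lemma}

\begin{proof}
Let $(a,b)$ be an entry of largest modulus in the block, and condition on all
signs except $\eps_a,\eps'_b$. The average of $\eps_a\eps'_bY_{IJ}$ over their
four values is $Z_{ab}^{2h}$. So each draw satisfies $|Y_{IJ}|\ge Z_{ab}^{2h}$
with probability at least $1/4$, and all draws fail with probability at most
$p^{-2A-5}$. Next, $Y_{IJ}$ has degree two in the signs, and its second moment
is $\sum Z_{ab}^{4h}$. By (R3) with $u=(2A+6)\ell$, a given draw violates the
upper bound with probability at most $p^{-2A-6}$. A union bound proves
\eqref{eq:sketch}.

For the cost, write $Z_{ab}=\langle u_a,v_b\rangle$, where
$u_a,v_b\in\R^{2n}$ are scaled and signed columns of the data. By the
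multinomial theorem, $Z_{ab}^h=\langle\phi_a,\psi_b\rangle$ with
$\phi_a=(u_a^\beta)_{|\beta|=h}$ and
$\psi_b=\bigl(\binom h\beta v_b^\beta\bigr)_{|\beta|=h}$ in $\R^H$. These
vectors cost $\Ot(pH)$ in total. Then
\[
Y_{IJ}=\Bigl\langle\sum_{a\in I}\eps_a\phi_a\phi_a^T,\
\sum_{b\in J}\eps'_b\psi_b\psi_b^T\Bigr\rangle .
\]
Each of the $2p'$ sums costs $\MM(H,m,H)$, and all the inner products together
cost $\MM(p',H^2,p')$. This proves \eqref{eq:cost}. If $H,m\le p^{1/14}$, the
first two terms are $O(p^{8/7})$. Also $H^2\le p^{1/7}\le(p')^{0.17}$, so (R1)
applies to the third.
\end{proof}

\section{General results}\label{sec:general}

\begin{enumerate}
\item[(R1)] \emph{Matrix multiplication.} If $v\le u^{0.17}$, then
$\MM(u,v,u)\le u^2(\log u)^{O(1)}$ \cite{Cop}; see also the exposition in
\cite{Wil}. Moreover $\omega<2.372$, and $\omega(k)=2$ for $k\le0.32$
\cite{VXXZ}. Any improvement of the last two bounds carries over to
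Theorem~\ref{thm:sens}(b) and (c).

\item[(R2)] \emph{H\"older, Bernstein and Hoeffding inequalities}
\cite[Chapter~2]{Ver}. Let $\xi_1,\dots,\xi_v$ be independent, each a product of
two variables of sub-Gaussian norm at most $L$. Then
\[
\Prob\Bigl\{\Bigl|\sum_i(\xi_i-\E\xi_i)\Bigr|>CL^2(\sqrt{vu}+u)\Bigr\}\le2e^{-u}.
\]
A linear combination of independent centered variables of sub-Gaussian norm at
most $L$, with a unit coefficient vector, has sub-Gaussian norm at most $CL$.

\item[(R3)] \emph{Hypercontractivity} \cite[Chapters~9 and~11]{OD}. A polynomial
$f$ of degree at most $r$ in independent fair signs, or in independent standard
Gaussian variables, satisfies $\|f\|_u\le u^{r/2}\|f\|_2$ for $u\ge2$. By
Markov's inequality, $\Prob\{|f|\ge e\,u^{r/2}\sigma\}\le e^{-u}$ for every
positive $\sigma\ge\|f\|_2$.

\item[(R4)] \emph{Carbery--Wright inequality} \cite{CW}. A nonzero polynomial of
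degree at most $r$ in independent standard Gaussian variables satisfies
$\Prob\{|f|\le\delta\|f\|_2\}\le Cr\delta^{1/r}$ for all $\delta>0$.

\item[(R5)] \emph{Rubinstein's theorem} \cite{Rub}. Assume SETH. For every
$\eps>0$ there are $\zeta>0$ and $B$ with the following property. Given two sets
of $u$ points in $\{0,1\}^d$, $d\le B\log u$, no randomized algorithm
approximates the least Hamming distance between them within a factor $1+\zeta$
in time $O(u^{2-\eps})$.
\end{enumerate}

\end{document}
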